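# How Much Information Do Alignment and Uniformity Certify on the Hypersphere?

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformity on the hypersphere is usually justified as a way to preserve information. We ask how much information it guarantees. Given the values of the alignment and uniformity losses of Wang and Isola, what is the least mutual information between the features of a positive pair? The standard variational bound never exceeds the inverse temperature, but the true minimum is unbounded. We compute it exactly at the uniformity level of every sharp spherical configuration, for all alignment losses below an explicit threshold. With no limit on the dimension, we determine it everywhere, up to an error that vanishes as uniformity approaches its optimum. In a fixed dimension, it grows only doubly logarithmically in the inverse uniformity gap. For features in $\mathbb R^9$ and $\mathbb R^{25}$, its constant term is given by the packing densities of the $E_8$ and Leech lattices.

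## 1. Introduction

Wang and Isola (2020) proposed to judge a normalized encoder by two numbers. The *alignment* loss is the mean squared distance between the features of a positive pair. The *uniformity* loss is the logarithm of the mean Gaussian potential between independent features. They motivated the second as a measure of preserved information, and related both to the InfoMax principle.

That motivation concerns the exactly uniform distribution, which a trained encoder does not reach. The Gaussian potential is smooth, so a finite codebook can come very close to the optimal loss. It is therefore unclear what a good score implies.

We study the least mutual information compatible with given values of the two losses, which we call the *information frontier*. By definition, it is the best lower bound that can be read from an alignment–uniformity plot. We prove the following.

- **An exact certificate.** We give an explicit lower bound in every dimension. Noisy versions of simplices, cross-polytopes and all other sharp configurations attain it (Theorem 1).
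- **A single-crossing inequality.** A distribution that beats a sharp configuration for one Gaussian potential beats it for all narrower ones (Proposition 1). This strengthens the Gaussian case of Cohn–Kumar universal optimality.
- **The frontier for wide encoders.** It has a closed form at an infinite sequence of uniformity levels, and these values nearly determine it in between (Theorem 2).
- **The frontier near the optimum.** On $\mathcal S^d$, a uniformity gap $\varepsilon$ certifies at most about $d\log\log(1/\varepsilon)$ nats. The constant term is governed by sphere packing (Theorem 3).

All three theorems also hold for the uniformity term of the limiting contrastive loss.

## 2. Related Work

**Variational bounds on mutual information.** The Donsker–Varadhan and InfoNCE bounds turn a critic into a lower bound on mutual information (Poole et al., 2019). With the Gaussian critic they give inequality (2) below, the best certificate from the two losses that we know of in earlier work. For exactly uniform marginals one can also use the decoder bound of Barber and Agakov (2003). Theorem 3 shows how nearly uniform the features must be for that bound to survive.

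**What uniformity measures.** Fang et al. (2024) discuss shortcomings of the uniformity loss. Zhao et al. (2026) determine which uniformity tests control the excess contrastive loss. We ask instead what the losses imply about information. Our Lemma 1 is in the spirit of the theorem of Leinster and Meckes (2016) that maximum diversity does not depend on its order.

**Energy on the hypersphere.** Cohn and Kumar (2007) proved that sharp configurations minimize all completely monotonic energies among codes of the same size. Borodachov et al. (2024) give the corresponding bounds for weighted codes. These results treat one potential at a time, with the number of points or their weights fixed. We use their interpolation method to compare two potentials over all probability measures.

**Designs and sphere packing.** The minimal size of a spherical design is known up to a constant factor (Delsarte et al., 1977; Bondarenko et al., 2013). Gorbachev applied the linear program of Cohn and Elkies (2003) to the size of designs; see Huang (2026, Section 16) for an account. Our Lemma 4 is a transfer of this kind for approximate designs, which need not be discrete. Lemma 5 gives a matching construction when size is replaced by entropy.

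## 3. Preliminaries on Alignment, Uniformity and Information

Let $\mathcal S^d\subset\mathbb R^m$ be the unit sphere, with $d=m-1\ge1$, surface area $\omega$ and uniform distribution $\sigma$. Logarithms are natural.

A *feature pair* is a pair $(U,V)$ of random points of $\mathcal S^d$ with a symmetric joint law. We write $\mu$ for its marginal. Under the assumptions of Wang and Isola, these are exactly the possible pairs $(f(x),f(y))$, where $f$ is an encoder and $(x,y)$ a positive pair.

For $\beta>0$, put
$$G_\beta(u,v)=e^{-\beta\|u-v\|^2},\qquad E_\beta(\mu)=\iint G_\beta\,d\mu\,d\mu,\qquad L_\beta(\mu)=\log E_\beta(\mu).$$
Fix $t>0$. The two losses are $\mathcal L_{\rm align}=\mathbb E\|U-V\|^2$ and $\mathcal L_{\rm uniform}=L_t(\mu)$. The minimum of the latter is $b^*=L_t(\sigma)>-2t$.

At temperature $1/(2t)$, the normalized contrastive loss with infinitely many negatives equals $t\mathcal L_{\rm align}+\Phi(\mu)$, where
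$$\Phi(\mu)=\int\log k_\mu\,d\mu,\qquad k_\mu(u)=\int G_t(u,v)\,d\mu(v).$$
Jensen's inequality gives $\Phi\le L_t$.

**Definition (Information frontier).**
$$\mathcal I_m(a,b)=\inf\{I(U;V):\ \mathcal L_{\rm align}\le a,\ \mathcal L_{\rm uniform}\le b\},\qquad \mathcal I_\infty=\inf_m\mathcal I_m .$$

Our lower bounds use only the weaker constraint $\Phi\le b$, and our constructions satisfy $L_t\le b$. Hence the theorems are unchanged if $\Phi$ replaces $\mathcal L_{\rm uniform}$ in this definition.

**The variational bound.** For bounded measurable $c$, the Donsker–Varadhan inequality states that
$$I(U;V)\ge\mathbb E\,c(U,V)-\log\iint e^{c}\,d\mu\,d\mu. \tag{1}$$
The choice $c=\log G_t$ gives
$$\mathcal I_m(a,b)\ge-ta-b. \tag{2}$$
The right side is less than $2t$ at every feasible point.

**Gibbs pairs.** Suppose $\int G_\beta(u,v)\,d\mu(v)$ is constant on the support of $\mu$. Then $G_\beta\,d\mu\,d\mu/E_\beta(\mu)$ is the law of a feature pair with marginal $\mu$, which we call a *Gibbs pair*. Direct calculation gives
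$$\mathcal L_{\rm align}=-\partial_\beta L_\beta(\mu),\qquad I(U;V)=-\beta\mathcal L_{\rm align}-L_\beta(\mu). \tag{3}$$

## 4. The Information Frontier

The proofs for this section are in Appendix A.

### 4.1 An Exact Certificate

A polynomial $h$ is *positive definite* if all its Gegenbauer coefficients for $\mathcal S^d$ are nonnegative. Products of such polynomials are positive definite. For every probability measure $\nu$,
$$\iint h(u\cdot v)\,d\nu\,d\nu\ \ge\ \iint h(u\cdot v)\,d\sigma\,d\sigma\ \ge\ 0. \tag{4}$$

**Definition (Rule).** A *rule* is a probability measure $\rho$ on $[-1,1]$ with an atom at $1$, together with nodes $x_0,\dots,x_n\in[-1,1)$, such that:

- $\rho$ is supported on $\{x_0,\dots,x_n,1\}$, and every node other than $-1$ is listed exactly twice;
- $\int h\,d\rho=\iint h(u\cdot v)\,d\sigma\,d\sigma$ for all polynomials $h$ of degree at most $n$;
- $\pi_j(s)=\prod_{i<j}(s-x_i)$ is positive definite for $0\le j\le n$.

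We write $E_\beta(\rho)=\int e^{2\beta(s-1)}d\rho(s)$ and $L_\beta(\rho)=\log E_\beta(\rho)$. The literature supplies two families of rules.

*Sharp configurations.* A finite set $C\subset\mathcal S^d$ is sharp if it is a spherical $(2k-1)$-design with $k$ inner products $s_1<\dots<s_k$ between distinct points. Examples are regular polygons, simplices, cross-polytopes, the icosahedron, and the minimal vectors of the $E_8$ and Leech lattices. Cohn and Kumar (2007, Section 6) show that $\prod_{i\le j}(s-s_i)$ is positive definite for every $j\le k$. So the law $\rho_C$ of the inner product of two independent uniform points of $C$ is a rule, with nodes $s_1,s_1,\dots,s_k,s_k$.

*Levenshtein quadratures.* For every real $N>2$, Levenshtein's quadrature with $\rho(\{1\})=1/N$ is a rule. Its degree $n$ tends to infinity with $N$. See Borodachov et al. (2024), equation (14) and the proof of Theorem 2.3.

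**Proposition 1 (Single crossing).** *Let $\rho$ be a rule and $\nu$ a probability measure on $\mathcal S^d$. If $L_t(\nu)\le L_t(\rho)$, then for every $\beta\ge t$,*
$$L_\beta(\nu)-L_\beta(\rho)\le L_t(\nu)-L_t(\rho).$$

Uniformity measured at one scale therefore controls uniformity at all finer scales. This lets us use a sharper critic than the one that was measured.

**Theorem 1 (Exact certificate).** *For a rule $\rho$, let*
$$J_\rho(a)=\sup_{\beta\ge t}\{-\beta a-L_\beta(\rho)\},\qquad a_\rho=-\partial_\beta L_\beta(\rho)\big|_{\beta=t}.$$

1. *Every feature pair with $\mathcal L_{\rm align}\le a$ and $\Phi(\mu)\le L_t(\rho)$ satisfies*
$$I(U;V)\ge J_\rho(a)+L_t(\rho)-\Phi(\mu).$$
2. *If $\rho=\rho_C$ for a sharp configuration $C$, then*
$$\mathcal I_m\big(a,L_t(\rho)\big)=J_\rho(a)\qquad\text{for }0\le a\le a_\rho .$$
*The infimum is attained by a pair whose marginal is uniform on $C$. At $a=0$ it equals $\log|C|$.*

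**Relation with the variational bound.** The term $\beta=t$ in $J_\rho$ is the bound (2). The derivative in $\beta$ there is $a_\rho-a$, so the improvement is strict whenever $a<a_\rho$.

**Relation with universal optimality.** If $\nu$ is supported on at most $|C|$ points, then $L_\beta(\nu)\ge-\log|C|=\lim_{\beta\to\infty} L_\beta(\rho_C)$. Proposition 1 then excludes $L_t(\nu)<L_t(\rho_C)$. So the known Gaussian optimality of $C$ is the limiting case $\beta\to\infty$.

### 4.2 Wide Encoders

The regular simplex with $N\ge2$ vertices has squared side $c_N=2N/(N-1)$. Its uniformity loss and its alignment threshold are
$$b_N=\log\frac{1+(N-1)e^{-tc_N}}N,\qquad a_N=\frac{c_N(N-1)}{e^{tc_N}+N-1}.$$
With $\mathrm{kl}$ denoting binary relative entropy, set
$$J_N(a)=\begin{cases}\mathrm{kl}\big(1-a/c_N\,\big\|\,1/N\big),&a\le a_N,\\ \max(0,-ta-b_N),&a\ge a_N.\end{cases}$$
Also put $b_1=0$ and $J_1=0$.

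**Theorem 2 (The wide frontier).** *The levels $b_N$ decrease strictly to $-2t$. For all $N\ge1$ and $a\ge0$, we have $\mathcal I_\infty(a,b_N)=J_N(a)$. For $b_{N+1}\le b\le b_N$,*
$$J_N(a)\le\mathcal I_\infty(a,b)\le J_N(a)+\log(1+1/N).$$

Since $b_N+2t\sim(e^{2t}-1-2t)/N$ and $a_N\to2$, for fixed $a<2$ we obtain
$$\mathcal I_\infty(a,-2t+\varepsilon)=(1-a/2)\log(1/\varepsilon)+O(1).$$

### 4.3 Limiting Behavior in a Fixed Dimension

Call a nonzero real radial Schwartz function $F$ on $\mathbb R^d$ *admissible* if
$$F(\xi)\le0\ \text{ for }\|\xi\|\ge1,\qquad \varphi(x):=\int F(\xi)e^{i\xi\cdot x}d\xi\ge0\ \text{ for all }x.$$
Let $v_d$ be the volume of the unit ball. The Cohn–Elkies bound on packing density is
$$\Delta_d^{\rm LP}=\inf_{F\text{ admissible}}\ v_d2^{-d}F(0)/\varphi(0).$$
Let $\Delta_d^{\rm lat}$ be the best lattice packing density in $\mathbb R^d$.

**Theorem 3 (Asymptotics of the frontier).** *Fix $m$ and $t$. Let $a\ge0$ and $\varepsilon>0$ both tend to $0$, and put*
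$$T=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad \mathcal I=\mathcal I_m(a,b^*+\varepsilon).$$

1. *In all regimes, $\mathcal I=d\log\min(a^{-1/2},T)+O(1)$.*
2. *If $aT^2\to\infty$, then $\mathcal I=\log\omega+\frac d2\log\frac d{2\pi e\,a}+o(1)$.*
3. *If $aT^2\to0$, then*
$$\log\frac{2\,(T/2)^d}{d!\,\Delta_d^{\rm LP}}-o(1)\ \le\ \mathcal I\ \le\ \log\frac{2\,(T/2)^d}{d!\,\Delta_d^{\rm lat}}+o(1).$$

**Relation with sphere packing.** Both densities equal $1$ for $d=1$, $\pi^4/384$ for $d=8$ (Viazovska, 2017), and $\pi^{12}/12!$ for $d=24$ (Cohn et al., 2017). Part 3 is therefore exact up to $o(1)$ for $m=2,9,25$. For example, for every $t$,
$$\mathcal I_9(0,b^*+\varepsilon)=8\log T-\log(13440\,\pi^4)+o(1).$$
A recent computer-assisted preprint gives a sharp admissible function in the plane (OpenAI, 2026). Granting that result, part 3 is also exact for $m=3$, with density $\pi/\sqrt{12}$.

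**Relation with the InfoMax principle.** With exactly uniform features, information diverges as $a\to0$ at the rate in part 2. With a gap $\varepsilon$, better alignment stops adding certified information once $a$ is of order $T^{-2}$.

## 5. A Numerical Example

Take the common setting $m=128$, $t=2$, where $b^*\approx-3.938$. The cross-polytope has $256$ points and
$$E_\beta=(1+254e^{-2\beta}+e^{-4\beta})/256.$$
Its level is $b\approx-3.813$, and $a_\rho\approx1.65$. Theorem 1 gives the following values at this level, in nats.

| $\mathcal L_{\rm align}$ | 0 | 0.2 | 0.4 | 0.8 |
|---|---|---|---|---|
| Variational bound (2) | 3.81 | 3.41 | 3.01 | 2.21 |
| Information frontier | 5.55 | 4.67 | 3.94 | 2.66 |

Every encoder with these losses, on any data, has at least the information in the last row. No larger guarantee is possible, because an eight-bit codebook attains it.

## 6. Discussion

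The two losses certify more information than the usual bound suggests, yet small codebooks reproduce scores close to the optimum. Several questions remain open.

**The rest of the frontier.** In a fixed dimension, we have not determined the exact values between the levels of sharp configurations, or for $a>a_\rho$. The constant term is also open when $aT^2$ has a positive finite limit, and in dimensions where $\Delta_d^{\rm lat}<\Delta_d^{\rm LP}$.

**From information to practice.** Our statements concern population losses. Estimating a small gap $\varepsilon$ requires many samples, in line with McAllester and Stratos (2020). We make no claim about downstream accuracy.

## A. Proofs

### A.1 Proofs for Section 4.1

**Proof of Proposition 1.** Let $\beta>t$ and $g_\beta(s)=e^{2\beta(s-1)}$. Square brackets denote divided differences, with repeated nodes allowed. Those of $g_t$ and $g_\beta$ are positive. Hence there is $A>0$ such that $f=Ag_t-g_\beta$ satisfies $f[x_0,\dots,x_n,1]=0$.

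Put $f_j(s)=f[x_0,\dots,x_{j-1},s]$ for $0\le j\le n+1$, and $y_j=f_j(x_j)$ for $j\le n$. Newton's formula gives
$$f=\sum_{i<j}y_i\pi_i+\pi_jf_j,\qquad f_j(s)=y_j+(s-x_j)f_{j+1}(s). \tag{5}$$
The first identity has three consequences.

- The $j$th derivative of $\pi_jf_j$ is $A(2t)^jg_t-(2\beta)^jg_\beta$, which has a single, simple real zero. By Rolle's theorem, $\pi_jf_j$ has at most $j+1$ real zeros with multiplicity. So $f_j$ has at most one.
- $f_j(s)<0$ for large $s$.
- $f_j(s)\to0$ as $s\to-\infty$.

Since $f_{n+1}(1)=0$, the first two facts give $f_{n+1}>0$ on $(-\infty,1)$.

Now suppose $f_{j+1}>0$ on $(-\infty,1)$. Letting $s\to-\infty$ in the second identity of (5) gives $y_j\ge0$. The same identity then gives $f_j>0$ on $(x_j,1)$. So the only zero of $f_j$ lies in $[1,\infty)$, and $f_j>0$ on $(-\infty,1)$. By downward induction, $y_0,\dots,y_n\ge0$.

Thus $h=\sum_{j\le n}y_j\pi_j$ is positive definite. The difference $f-h=\pi_{n+1}f_{n+1}$ is nonnegative on $[-1,1]$ and vanishes on the support of $\rho$. By (4),
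$$AE_t(\nu)-E_\beta(\nu)\ge\iint h\,d\nu\,d\nu\ge\int h\,d\rho=AE_t(\rho)-E_\beta(\rho)\ge0 .$$
Setting $\kappa=AE_t(\rho)/E_\beta(\rho)\ge1$, we get
$$\frac{E_\beta(\nu)}{E_\beta(\rho)}-1\le\kappa\Big(\frac{E_t(\nu)}{E_t(\rho)}-1\Big).$$
The last bracket is nonpositive, so the inequality remains true with $\kappa$ replaced by $1$. ∎

**Lemma 1 (Reweighting).** *For every feature pair there are a probability measure $\nu$ and a number $D\ge0$ such that $L_t(\nu)+D\le\Phi(\mu)$ and*
$$I(U;V)\ge-\beta\mathcal L_{\rm align}-L_\beta(\nu)-D\qquad\text{for all }\beta>0.$$

*Proof.* Let $Z=\int k_\mu^{-1/2}d\mu$, $w=k_\mu^{-1/2}/Z$ and $d\nu=w\,d\mu$. Set
$$D=-2\int\log w\,d\mu=\Phi(\mu)+2\log Z.$$
Jensen's inequality gives $D\ge0$. By the AM–GM inequality,
$$Z^2E_t(\nu)\le\iint G_t(u,v)\,\frac12\Big(\frac1{k_\mu(u)}+\frac1{k_\mu(v)}\Big)d\mu\,d\mu=1,$$
so $L_t(\nu)\le\Phi(\mu)-D$. The last claim is (1) with $e^{c(u,v)}=G_\beta(u,v)w(u)w(v)$. ∎

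**Proof of Theorem 1.** Take $\nu$ and $D$ from Lemma 1. Then $L_t(\nu)\le L_t(\rho)$, so for $\beta\ge t$ Proposition 1 gives
$$L_\beta(\nu)+D\le L_\beta(\rho)+\Phi(\mu)-L_t(\rho).$$
Inserting this in Lemma 1 proves part 1, and hence the lower bound in part 2.

On the $k+1$ inner products of $C$, including $1$, the function $g_\beta$ agrees with a polynomial of degree at most $k\le2k-1$. Since $C$ is a design, $\sum_{v\in C}G_\beta(u,v)$ does not depend on $u\in C$. So the Gibbs pairs on $C$ exist.

As $\beta$ runs over $[t,\infty)$, their alignment loss takes every value in $(0,a_\rho]$. By (3), the pair with alignment loss $a$ has information at most $J_\rho(a)$. For $a=0$, take $U=V$ uniform on $C$. Its information is $\log|C|=J_\rho(0)$. ∎

### A.2 Proof for Section 4.2

**Proof of Theorem 2.** For $N\ge2$, the rule $\rho_N$ of the simplex is the mean-zero law on $\{-1/(N-1),1\}$. It strictly dominates $\rho_{N+1}$ in the convex order, so $b_{N+1}<b_N$. The explicit formula gives $b_2<0$ and $b_N\to-2t$.

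*Lower bound.* The function $\beta\mapsto-\beta a-L_\beta(\rho_N)$ is concave. For $a\ge a_N$, its maximum on $[t,\infty)$ is at $t$. For $0<a<a_N$, it is at the parameter whose Gibbs pair has alignment loss $a$. That pair has $\mathbb P(U=V)=1-a/c_N$, and its information is $\mathrm{kl}(1-a/c_N\|1/N)$. Together with the value $\log N$ at $a=0$, this shows
$$J_N=\max(0,J_{\rho_N}).$$
Any sphere embeds in one that contains the simplex, so Theorem 1 gives $\mathcal I_\infty(a,b_N)\ge J_N(a)$, with equality for $a\le a_N$. For $N=1$, a constant encoder gives equality.

*Upper bound for $a>a_N$.* The Gibbs pair at $\beta=t$ has positive information, so $a_N<-b_N/t$. By monotonicity in $a$, it suffices to treat $a_N<a\le-b_N/t$. For $c\in[0,c_N]$, let
$$\gamma(c)=\log\frac{1+(N-1)e^{-tc}}N,\qquad r=\frac{\gamma(c)-b_N}t\ge0 .$$
Convexity gives $\gamma(c)\le b_Nc/c_N$. Since $b_N>-2t$, it follows that $r/2+c/c_N<1$ for $c<c_N$.

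Let $z_1,\dots,z_N$ be the vertices of the simplex, and let $e_1,\dots,e_K$ be orthonormal. Consider the unit vectors
$$u_{ij}=\Big(\sqrt{c/c_N}\,z_i,\ \sqrt{r/2}\,e_j,\ \sqrt{1-r/2-c/c_N}\Big).$$
Their squared distances are $c\,\mathbf 1[i\ne i']+r\,\mathbf 1[j\ne j']$. Draw $(i,i')$ with probability proportional to $e^{-tc\mathbf 1[i\ne i']}$. Draw $j$ and $j'$ uniformly, independently of everything else, and put $(U,V)=(u_{ij},u_{i'j'})$.

As $K\to\infty$, the uniformity loss tends to $\gamma(c)-tr=b_N$, and the alignment loss tends to $\alpha(c)=r+c\,\mathbb P(i\ne i')$. Moreover,
$$I(U;V)\le I(i;i')=-tc\,\mathbb P(i\ne i')-\gamma(c)=-t\alpha(c)-b_N .$$

The function $\alpha$ is continuous, with $\alpha(0)=-b_N/t$ and $\alpha(c_N)=a_N$. Given $a'\in(a_N,a)$, choose $c<c_N$ with $\alpha(c)=a'$. Increase $r$ slightly and then take $K$ large. Both constraints now hold, and $I(i;i')$ is unchanged. Letting $a'\uparrow a$ proves the upper bound.

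*Intermediate levels.* The quantity $NE_\beta(\rho_N)=1+(N-1)e^{-\beta c_N}$, read as $1$ when $N=1$, increases with $N$. Hence $J_{N+1}\le J_N+\log(1+1/N)$. Monotonicity in $b$ finishes the proof. ∎

### A.3 Proofs for Section 4.3

Let $\mathcal P_n$ be the polynomials of degree at most $n$ on $\mathcal S^d$, so that $\dim\mathcal P_n\asymp n^d$. Let $\{Y_{\ell j}\}_j$ be an $L^2(\sigma)$-orthonormal basis of the harmonics $\mathcal H_\ell$ of degree $\ell$. Put
$$M_\ell(\nu)=\sum_j\Big(\int Y_{\ell j}\,d\nu\Big)^2\le\dim\mathcal H_\ell .$$
A probability measure is an *$n$-design* if $M_\ell=0$ for $1\le\ell\le n$. It is *$n$-flat* if $M_\ell\le e^{-n}$ for $1\le\ell\le n$. Here $n$ may be real. An $n$-flat measure is also $n'$-flat for $n'\le n$, and by Cauchy–Schwarz it satisfies
$$\Big|\int P\,d(\nu-\sigma)\Big|\le\sqrt n\,e^{-n/2}\|P\|_\infty\qquad(P\in\mathcal P_n). \tag{6}$$
We will also use the identity $\omega v_d=2(2\pi)^d/d!$.

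**Lemma 2 (Gap and degree).** *Fix $\delta\in(0,1)$ and let $\varepsilon$ be small. If $L_t(\nu)\le b^*+\varepsilon$, then $\nu$ is $(1-\delta)T$-flat. Every $\lceil(1+\delta)T\rceil$-design has $L_t\le b^*+\varepsilon$.*

*Proof.* The Funk–Hecke formula gives $E_t(\nu)=\lambda_0+\sum_{\ell\ge1}\lambda_\ell M_\ell(\nu)$, where
$$\lambda_\ell=e^{-2t}\,\Gamma(m/2)\sum_{k\ge0}\frac{t^{\ell+2k}}{k!\,\Gamma(\ell+k+m/2)} .$$
Thus $\log\lambda_\ell=-\ell\log\ell+O(\ell)$ for $\ell\ge1$. Also $T\log T\sim\log(1/\varepsilon)$. In the first case, for $1\le\ell\le(1-\delta)T$,
$$M_\ell\le\lambda_0(e^\varepsilon-1)/\lambda_\ell\le\varepsilon^{\delta-o(1)}\le e^{-T}.$$
In the second case, the gap is at most $\lambda_0^{-1}\sum_{\ell>(1+\delta)T}\lambda_\ell\dim\mathcal H_\ell\le\varepsilon^{1+\delta-o(1)}$. ∎

**Lemma 3 (Caps).** *There is $C=C(d)$ such that every $n$-flat $\nu$ satisfies, for all $p\in\mathcal S^d$,*
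$$\nu\{u:\|u-p\|\le r\}\le Cr^d\quad(r\ge1/n),\qquad E_\beta(\nu)\le C\beta^{-d/2}\quad(0<\beta\le n^2).$$

*Proof.* We follow the argument of Reimer (2000). Let $P$ be the reproducing kernel of $\mathcal P_{n/2}$ at $p$, scaled so that $P(p)=\|P\|_\infty=1$. Then $\int P^2d\sigma=1/\dim\mathcal P_{n/2}$.

By Bernstein's inequality, $P\ge1/2$ within geodesic distance $1/n$ of $p$. Applying (6) to $P^2$ shows that this cap has mass $O(n^{-d})$. The same holds with any smaller $n$, which gives the first claim. Summing over shells of width $\beta^{-1/2}$ gives the second. ∎

**Lemma 4 (Transfer of the packing bound).** *Let $F$ be admissible, and regard $\varphi$ as a function of the radius. For every $R>0$,*
$$\limsup_{n\to\infty}\ \sup_{\nu\ n\text{-flat}}\ n^d\iint_{n\|u-v\|\le R}\varphi(n\|u-v\|)\,d\nu\,d\nu\ \le\ \frac1\omega\int_{\mathbb R^d}\varphi .$$

*Proof.* Fix $\eta\in(0,1)$ and let $n'=(1-\eta)n$. Take a nonzero smooth $\chi:[-1,1]\to[0,1]$ supported in $[1-\eta,1]$. Put $\chi_p(u)=\chi(p\cdot u)$ and $S=\int\chi_p^2\,d\sigma$. Let $\Pi_p$ be the orthogonal projection onto $p^\perp\cong\mathbb R^d$. For $\xi\in p^\perp$, define
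$$\hat\nu_p(\xi)=\int\chi_p(u)e^{i\xi\cdot u}d\nu(u),$$
and define $\hat\sigma_p$ in the same way.

Suppose $\|\xi\|\le n'$. On the Bernstein ellipse of parameter $e^y$, the function $s\mapsto e^{i\|\xi\|s}$ is bounded by $e^{n'\sinh y}$. Taking $y$ small shows that its Chebyshev truncation of degree $\lfloor(1-\eta/2)n\rfloor$ has exponentially small error. By Jackson's theorem, $\chi$ is within $O(n^{-A})$ of a polynomial of degree at most $\eta n/2$, for every $A$. So (6) gives $\hat\nu_p(\xi)=\hat\sigma_p(\xi)+O(n^{-A})$, uniformly in $p$, $\xi$ and $\nu$.

Since $F\le0$ outside the unit ball,
$$\begin{aligned}
n'^{\,d}\iint\varphi\big(n'\|\Pi_p(u-v)\|\big)\chi_p(u)\chi_p(v)\,d\nu\,d\nu
&=\int F(\xi/n')\,|\hat\nu_p|^2d\xi\\
&\le\int_{\|\xi\|\le n'}F(\xi/n')\,|\hat\sigma_p|^2d\xi+o(1)\\
&\le\frac{S\int\varphi}{(1-\eta)\,\omega}+o(1).
\end{aligned} \tag{7}$$
The last step uses dominated convergence, Plancherel's theorem and $(2\pi)^dF(0)=\int\varphi$. Here the projection of $\chi_p\sigma$ has density $\chi_p(u)/(\omega\,p\cdot u)$, whose squared $L^2$ norm is at most $S/((1-\eta)\omega)$.

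Since $\varphi\ge0$, we may discard the pairs with $n\|u-v\|>R$ on the left of (7). On the support of $\chi_p$,
$$(1-\eta)\|u-v\|\le\|\Pi_p(u-v)\|\le\|u-v\|.$$
So for the remaining pairs, the factor $\varphi$ is at least $(\varphi(n\|u-v\|)-C'\eta)_+$, where $C'$ depends only on $\varphi$ and $R$.

Now integrate over $p$. For these pairs, $\int\chi_p(u)\chi_p(v)\,d\sigma(p)=S+o(1)$ uniformly. By Lemma 3, they have $\nu\otimes\nu$-mass $O(n^{-d})$. The limit superior in the statement is therefore at most $(1-\eta)^{-d-1}\omega^{-1}\int\varphi+O(\eta)$. Let $\eta\to0$. ∎

**Lemma 5 (Designs of low entropy).** *Let $N_n=2(n/2)^d/(d!\,\Delta_d^{\rm lat})$. There are finitely supported $n$-designs with Shannon entropy at most $\log N_n+o(1)$.*

*Proof.* We put almost all the mass on patches of a lattice, and use the rest to make the design exact.

*Lattice patches.* Fix $\eta\in(0,1/4)$. By Vitali's covering theorem, choose finitely many disjoint caps $B_j$ with centers $p_j$, and smooth functions $0\le\chi_j\le1$ supported inside them, such that
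$$p_j\cdot u\ge1-\eta\ \text{ on }B_j,\qquad \sum_j\int\chi_j\,d\sigma\ge1-\eta .$$
Let $\Gamma_j\subset p_j^\perp$ be a densest lattice, scaled so that its shortest vector has length $(1-\eta)^{-2}$. Let
$$\Lambda_j=\{x\in p_j^\perp:k\cdot x\in2\pi\mathbb Z\text{ for all }k\in\Gamma_j\}.$$
Its covolume is $W=(4\pi)^d(1-\eta)^{2d}\Delta_d^{\rm lat}/v_d$.

Let $\mu_1$ put mass $Wn^{-d}\chi_j(u)/(\omega\,p_j\cdot u)$ at each $u\in B_j$ with $\Pi_{p_j}u\in\Lambda_j/n$. Projection does not increase area, so the number of atoms is at most
$$(1+o(1))\,\omega n^d/W=(1+o(1))(1-\eta)^{-2d}N_n .$$
For $P\in\mathcal P_n$, Poisson summation gives
$$\int P\,d\mu_1=\sum_j\sum_{k\in\Gamma_j}\int\chi_jP\,e^{ink\cdot u}\,d\sigma . \tag{8}$$

*The nonzero frequencies are negligible.* Let $k\in\Gamma_j\setminus\{0\}$, $z=n\|k\|$ and $\theta(u)=k\cdot u/\|k\|$. On $B_j$, the spherical gradient satisfies
$$\|\nabla\theta\|^2=1-\theta^2\ge(p_j\cdot u)^2\ge(1-\eta)^2.$$
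Let $Y\in\mathcal H_\ell$ with $\ell\le n$, so that $(\nabla^2+\zeta)Y=0$ for $\zeta=\ell(\ell+d-1)$. For large $n$ we have $\zeta/z^2\le(1-\eta)^3$. Hence $q=\|\nabla\theta\|^2-\zeta/z^2\ge\eta(1-\eta)^2$ on $B_j$.

For smooth $g$ supported inside $B_j$,
$$(\nabla^2+\zeta)\big(e^{iz\theta}g/q\big)=e^{iz\theta}(-z^2g+z\,\mathcal Dg),$$
where
$$\mathcal Dg=2i\nabla\theta\cdot\nabla(g/q)+i(g/q)\nabla^2\theta+z^{-1}\nabla^2(g/q).$$
Integrating against $Y$ gives $\int e^{iz\theta}gY\,d\sigma=z^{-1}\int e^{iz\theta}(\mathcal Dg)Y\,d\sigma$. The coefficients of $\mathcal D$ and their derivatives are bounded uniformly in $n,k,\ell$. Iterating $d+1$ times from $g=\chi_j$ yields
$$\Big|\int\chi_jY e^{ink\cdot u}d\sigma\Big|\le C_\eta(n\|k\|)^{-d-1}\|Y\|_\infty .$$
The degree-$\ell$ component of $P$ has supremum norm at most $\dim\mathcal H_\ell\,\|P\|_{L^1(\sigma)}$. Summing over $\ell\le n$ and $k\ne0$, the nonzero frequencies contribute $O_\eta(1/n)\|P\|_{L^1(\sigma)}$ to (8).

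*Correction.* For large $n$, it follows that the functional
$$P\mapsto\int P\,d\sigma-(1-\eta)\int P\,d\mu_1$$
is nonnegative on the nonnegative elements of $\mathcal P_n$. By the M. Riesz extension theorem and Carathéodory's theorem, it is represented by a positive measure $\mu_2$ with at most $\dim\mathcal P_n$ atoms. Taking $P=1$ shows that $\mu_2$ has mass at most $2\eta$ for large $n$.

So $(1-\eta)\mu_1+\mu_2$ is an $n$-design. The entropy of a mixture is at most the entropy of the mixing weights plus the average entropy of the components. Since $\dim\mathcal P_n=O(N_n)$, this design has entropy at most $\log N_n+O(\eta\log(1/\eta))+o(1)$. Let $\eta\to0$ slowly. ∎

**Proof of Theorem 3.**

*Upper bounds.* For the Gibbs pair on $\sigma$, Laplace's method gives $E_\beta(\sigma)\sim(\pi/\beta)^{d/2}/\omega$ and $\mathcal L_{\rm align}\sim d/(2\beta)$ as $\beta\to\infty$. For $a>0$, choose $\beta$ so that $\mathcal L_{\rm align}=a$. Then (3) gives the upper bound in part 2.

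Next let $U=V$ follow the design of Lemma 5 with $n=\lceil(1+\delta)T\rceil$. This pair is feasible by Lemma 2, and its information is the entropy of the design. Letting $\delta\to0$ gives the upper bound in part 3.

Neither construction restricts $aT^2$, so together they give the upper bound in part 1.

*Lower bounds.* Take any pair with $\mathcal L_{\rm align}\le a$ and $\Phi(\mu)\le b^*+\varepsilon$, and apply Lemma 1. Since $L_t(\nu)\ge b^*$, we have $D\le\varepsilon$. By Lemma 2, $\nu$ is eventually $(1-\delta)T$-flat for each fixed $\delta$. For all $\beta>0$,
$$I(U;V)\ge-\beta a-L_\beta(\nu)-\varepsilon. \tag{9}$$
The estimates below are uniform in the pair.

**Part 1.** Take $\beta=\min(1/a,T^2/4)$ in (9) and apply Lemma 3.

**Part 2.** Take $\beta=d/(2a)$. Fix a smooth radial cutoff supported in the ball of radius $1/2$ and equal to $1$ near $0$. Let $\psi_K$ be obtained from $e^{-\|y\|^2/2}$ by multiplying its Fourier transform by this cutoff dilated by $K$. As $K\to\infty$, $\psi_K^2\to e^{-\|y\|^2}$ uniformly and in $L^1$.

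The function $\varphi(x)=\psi_K(x/K)^2$ comes from an admissible $F$. For fixed $K$, the measure $\nu$ is eventually $K\sqrt\beta$-flat, because $aT^2\to\infty$. For $R\ge1$, Lemma 4 with $n=K\sqrt\beta$ and radius $KR$ gives
$$\limsup\ \beta^{d/2}\iint_{\sqrt\beta\|u-v\|\le R}\psi_K\big(\sqrt\beta\|u-v\|\big)^2d\nu\,d\nu\le\frac1\omega\int\psi_K^2 .$$
By Lemma 3, replacing $\psi_K^2$ by the Gaussian changes the left side by at most $CR^d\sup_y|\psi_K(y)^2-e^{-\|y\|^2}|$. The omitted pairs contribute at most $e^{-R^2/2}E_{\beta/2}(\nu)=O(e^{-R^2/2}\beta^{-d/2})$ to $E_\beta(\nu)$.

Letting $K\to\infty$ and then $R\to\infty$ gives $E_\beta(\nu)\le(1+o(1))(\pi/\beta)^{d/2}/\omega$. Inserting this in (9) proves part 2.

**Part 3.** Fix an admissible $F$ and $B>1$. Let $n=(1-\delta)T$ and $\beta=Bn^2$, so that $\beta a\to0$. Choose $R>0$ with $\varphi\ge(1-\delta)\varphi(0)$ on $[0,R]$.

When $n\|u-v\|\le R$, use $G_\beta\le1$ and Lemma 4. Otherwise use $G_\beta\le e^{-(B-1)R^2}G_{n^2}$ and Lemma 3. This gives
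$$\limsup\ n^dE_\beta(\nu)\le\frac{(2\pi)^dF(0)}{(1-\delta)\,\omega\,\varphi(0)}+Ce^{-(B-1)R^2}.$$
Insert this in (9), let $B\to\infty$ and then $\delta\to0$, and optimize over $F$. Since
$$\inf_F\frac{(2\pi)^dF(0)}{\omega\,\varphi(0)}=\frac{(4\pi)^d\,\Delta_d^{\rm LP}}{\omega v_d}=2^{d-1}d!\,\Delta_d^{\rm LP},$$
the lower bound in part 3 follows. ∎
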